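# Valid conditional independence tests under test-wise deletion for causal discovery with incomplete Gaussian data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Test-wise deletion allows constraint-based causal discovery to run on incomplete data. Its theory describes when a conditional independence survives the deletion, and then assumes an oracle that recognises it. We ask when the oracle can be replaced by a test, if the variables are Gaussian and the response probabilities are unknown functions with no assumed smoothness. The answer is graphical. Group the response indicators in the test by shared parents, and condition on one set-wise indicator per group. If the two variables remain d-separated, there is a consistent test that keeps its level at every sample size and detects effects of order $N^{-1/2}$, whatever the size of the conditioning set. Otherwise no valid test is consistent, even if the independence is identified, and Gaussian effects are detectable at best at a logarithmic rate. We also give a necessary and sufficient condition for Fisher's $z$-statistic to keep its exact null distribution, and derive consequences for the PC-algorithm.

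**Keywords:** causal search, conditional independence, minimax testing, missing values, PC-algorithm, selection bias

## 1 Introduction

Constraint-based algorithms reconstruct a causal graph from conditional independence tests (Spirtes et al., 2000). Under test-wise deletion, each test uses the rows in which its own variables are complete (Strobl et al., 2018). Tu et al. (2019), Witte et al. (2021) and Dai et al. (2024) gave conditions under which the relevant (in)dependencies also hold among these rows. Their results concern identification, and presuppose a reliable test.

Such a test is hard to come by. Witte et al. (2021, Section 4.1.2) observed that Gaussian variables are generally no longer Gaussian after deletion, and left open what this does to Fisher's $z$-test. Abandoning all distributional assumptions does not help, because a test that is valid for every continuous null distribution has no power (Shah and Peters, 2020; see also Sutherland, 2026). The usual remedies require smooth conditional distributions (Neykov et al., 2021) or accurately estimated regression functions (Shah and Peters, 2020). After deletion, these become assumptions about the unknown response probabilities. Recent work on selected or incomplete data treats population covariances (Dai et al., 2025) or tests based on imputation (Robinson and Lall, 2026), and does not settle whether a valid test exists.

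In this paper, we determine the missingness graphs for which Gaussianity of the full data is enough. The condition is strictly stronger than identification and strictly weaker than the one used by Witte et al. (2021). Whenever it holds, the complete-data rate $N^{-1/2}$ is attainable, although the regressions of both variables on the conditioning set may be arbitrarily rough.

The closest positive results known to us use pairwise conditional likelihoods, from which the response probabilities cancel (Liang and Qin, 2000; Yang et al., 2018). They need an exponential family form, which is generally lost when a cause of missingness lies outside the test. Our construction covers this case. Our negative result uses random step functions, a device familiar from Robins and Ritov (1997) and related to the argument of Shah and Peters (2020).

### 1.1 Motivating example: two self-masked variables

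Let $X=Z+\varepsilon_1$ and $Y=Z+\varepsilon_2$, with $Z,\varepsilon_1,\varepsilon_2$ independent and standard normal. Suppose that $X$ and $Y$ are recorded independently, with probabilities $\pi(X)$ and $\pi(Y)$. Then $X\perp\!\!\!\perp Y\mid Z$ also holds among the complete rows, but their partial correlation need not vanish.

Indeed, deletion leaves $Z\mid X,Y\sim\mathcal N((X+Y)/3,\,1/3)$ unchanged. By symmetry, $X-Y$ stays uncorrelated with $X+Y$ and $Z$. Among the complete rows, therefore,
$$\rho_{XY.Z}=\frac{v-\operatorname{Var}(X-Y)}{v+\operatorname{Var}(X-Y)},\qquad v=\Big(\frac1{\operatorname{Var}(X+Y)}+\frac13\Big)^{-1}.$$
If only positive values are recorded, integration in polar coordinates gives $\operatorname{Var}(X-Y)=2-3\sqrt3/(2\pi)$ and $\operatorname{Var}(X+Y)=6+9\sqrt3/(2\pi)-81/(4\pi)$. Thus $\rho_{XY.Z}\approx0.017$. This is small, but Fisher's $z$-test rejects with probability tending to one. If only values very close to $\pm\ell$ are recorded, then $\rho_{XY.Z}$ approaches $1$ as $\ell$ grows.

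We will see that a different test solves the problem here. If both response probabilities may also depend on $Z$, the independence is still identified, but no test solves it.

### 1.2 Outline

Section 2 introduces the setting. Section 3 contains the results, and Section 4 discusses their scope. The main proofs are in Appendices A to C.

## 2 Background on missingness graphs and test-wise deletion

### 2.1 Missingness graphs

**Graphs and models.** A *missingness DAG* $\mathcal D$ has substantive nodes $\mathbf V$ and a response indicator $R_V$ for each incomplete variable $V$, with $R_V=1$ if $V$ is observed. As in Tu et al. (2019), the indicators cause neither substantive variables nor each other.

A *model* on $\mathcal D$ consists of a non-degenerate linear Gaussian structural model for $\mathbf V$ and of measurable *response probabilities* $\pi_V=P(R_V=1\mid\mathrm{pa}(R_V))$. The indicators are independent given $\mathbf V$.

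For a set $\mathbf B$ of variables, the *set-wise indicator* $R^{\mathbf B}$ equals $1$ if all of $\mathbf B$ is observed. When needed, it is added to the graph as a child of the corresponding $R_V$.

**d-separation.** We write $\perp_{\mathcal D}$ for d-separation and use three standard facts.

- (G1) $X\perp_{\mathcal D}Y\mid\mathbf C$ if and only if $\mathbf C$ separates $X$ from $Y$ in the moral graph of the ancestors of $\{X,Y\}\cup\mathbf C$ (Lauritzen et al., 1990). A node counts as its own ancestor.
- (G2) $X\not\perp_{\mathcal D}Y\mid\mathbf C$ if and only if they are joined by an *open walk*, i.e. a walk with all colliders in $\mathbf C$ and all non-colliders outside $\mathbf C$ (Koster, 2002).
- (G3) In a linear Gaussian model, d-connection implies a non-zero partial correlation for almost all parameters (Spirtes et al., 2000, Theorem 3.2). By rescaling, this remains true with all error variances fixed at $1$.

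### 2.2 Test-wise deletion

Fix distinct $X,Y\in\mathbf V$ and $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$, and put $d=|\mathbf Z|$. Let $\mathbf I$ be the set of incomplete variables among $X,Y,\mathbf Z$. A row with values $\mathbf v$ is retained with probability
$$\omega(\mathbf v)=\prod_{V\in\mathbf I}\pi_V(\mathbf v),$$
and we assume $\mathrm E\,\omega(\mathbf V)>0$. The *retained law* is the distribution of $(X,Y,\mathbf Z)$ given $R^{\mathbf I}=1$. Given their number $N$, the retained rows are independent draws from it. A *test* is any, possibly randomised, function of these $N$ draws.

## 3 Conditional independence testing under test-wise deletion

### 3.1 Three separation conditions

**Definition 1 (Response clusters)**
*Link two variables in $\mathbf I$ if their response indicators have a common parent. The connected components $\mathbf B_1,\dots,\mathbf B_k$ are the* response clusters *of the test. We distinguish variable-wise, cluster-wise and set-wise separation:*
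$$X\perp_{\mathcal D}Y\mid\mathbf Z\cup\{R_V:V\in\mathbf I\},\tag{1}$$
$$X\perp_{\mathcal D}Y\mid\mathbf Z\cup\{R^{\mathbf B_1},\dots,R^{\mathbf B_k}\},\tag{2}$$
$$X\perp_{\mathcal D}Y\mid\mathbf Z\cup\{R^{\mathbf I}\}.\tag{3}$$

By (G2), (3) implies (2), and (2) implies (1). Condition (1) is the usual criterion for the independence to be identified. Condition (3) is the graphical form of parts (i) and (iii) of the admissible separator condition of Witte et al. (2021). Condition (2) differs from (1) because a common parent links two indicators even when that parent belongs to $\mathbf Z$.

**Illustration 2**
*For the substantive graph $X\leftarrow Z\rightarrow Y$ with $Z$ fully observed, all four possibilities occur.*

| $\mathrm{pa}(R_X)$ | $\mathrm{pa}(R_Y)$ | (1) | (2) | (3) |
|---|---|---|---|---|
| $X$ | $Z$ | yes | yes | yes |
| $X$ | $Y$ | yes | yes | no |
| $X,Z$ | $Y,Z$ | yes | no | no |
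| $X,Y$ | none | no | no | no |

The gap between (1) and (2) also occurs with data missing at random. Let $X$, $Y$ and age $A$ be fully observed, and let $\mathbf Z=\{Z_1,Z_2,A\}$ consist of common causes of $X$ and $Y$. The mechanism $X\to R_{Z_1}\leftarrow A\to R_{Z_2}\leftarrow Y$ satisfies (1) but not (2).

### 3.2 When a valid test exists

Fix $M>1$, $c\in(0,1)$ and $\alpha\in(0,1/2)$. We call a model *regular* if

- the mean of $\mathbf V$ has length at most $M$, and its covariance matrix has eigenvalues in $[1/M,M]$;
- every response probability is at least $c$ when all its arguments lie in $[-1,1]$.

Let $\mathcal H_0$ be the set of retained laws of regular models on $\mathcal D$. A test is *valid* if it rejects with probability at most $\alpha$ under every law in $\mathcal H_0$. A sequence of tests is *consistent* if its power tends to one under every law with $X\not\perp\!\!\!\perp Y\mid\mathbf Z$.

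To measure power, let $\mathcal H_1(\delta)$ consist of the probability laws $dQ=e^{\psi}dP$ with $P\in\mathcal H_0$. Here $\psi(x,y,\mathbf z)$ is a polynomial of degree at most two with coefficients in $[-M,M]$, whose $xy$-coefficient $\theta$ satisfies $|\theta|\ge\delta$.

These alternatives include normal laws, for which $-\theta$ is the $(X,Y)$ entry of the precision matrix. If $\mathrm{pa}(Y)\subseteq\mathbf Z$, they also include the retained laws obtained by adding a weak edge $X\to Y$ to any regular model. In that case, $\theta$ is the edge weight divided by the error variance of $Y$. The *detection radius* is
$$\delta_N=\inf\{\delta>0:\text{some valid test has power at least }1-\alpha\text{ throughout }\mathcal H_1(\delta)\}.$$

**Proposition 3**
*(a) If cluster-wise separation (2) holds, then*
$$C^{-1}N^{-1/2}\le\delta_N\le CN^{-1/2}\quad\text{for all }N,$$
*where $C$ depends only on $|\mathbf V|,M,c,\alpha$. The upper bound is attained by a consistent sequence of valid tests.*

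*(b) If (2) fails, there is a law with a continuous density and $X\not\perp\!\!\!\perp Y\mid\mathbf Z$ against which every valid test has power at most $\alpha$, for every $N$. Moreover, there are constants $C,m$ such that $\delta_N\ge C^{-1}(\log N)^{-m}$ for all large $N$. This bound holds even if only normal alternatives are considered.*

Parts (a) and (b) are proved in Appendices B and C. Thus valid and consistent tests exist if and only if (2) holds, and no graph has a polynomial detection radius other than $N^{-1/2}$.

The reason for (a) is that (2) divides $\mathbf Z$ into two parts. The regression of $X$ can be rough only in the first part, and that of $Y$ only in the second. In the remaining directions, Gaussianity makes them analytic.

Like the generalised covariance measure of Shah and Peters (2020) and the sample-splitting estimators of Newey and Robins (2018), our statistic averages a product of residuals. However, the fitted functions need not approximate the regressions. Lemma 7 shows that the bias is controlled by the residuals' moments against polynomials of degree $O(\log N)$. A convex programme makes these moments small.

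### 3.3 Fisher's $z$-test

Fisher's $z$-statistic is a function of the sample partial correlation $\hat\rho$. By the *classical null distribution* we mean the law of $\hat\rho$ for $N$ independent normal rows with zero partial correlation.

**Proposition 4**
*Fix $N\ge d+3$. The sample partial correlation of $N$ retained rows has the classical null distribution under every model on $\mathcal D$ if and only if set-wise separation (3) holds.*

The proof is in Appendix A. Sufficiency is the familiar validity of complete-case regression when selection is independent of the response given the covariates (Little, 1992). The new part is necessity.

For admissible separators, the loss of normality noted by Witte et al. (2021) therefore has no effect on the type I error rate. The example in Section 1.1 lies outside their assumptions, because it violates faithful observability: $X$ and $Y$ are dependent given $Z$ among the deleted rows.

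### 3.4 The PC-algorithm

The test in Proposition 3 depends on $\mathcal D$, which is unknown in causal discovery. Define the *graph-free test* to reject when that test rejects for every missingness DAG on the given nodes that satisfies (2). There are finitely many such DAGs. Hence the graph-free test is consistent, and it is valid whenever the true graph satisfies (2).

**Proposition 5**
*Consider a regular model on $\mathcal D$ in which every d-connected triple $(X,Y\mid\mathbf Z)$ is dependent under its retained law. Suppose that each non-adjacent pair $X,Y$ satisfies (2) for some $\mathbf Z\subseteq\mathbf V$ contained in $\mathrm{adj}(X)$ or in $\mathrm{adj}(Y)$. Then PC with the graph-free test returns the true CPDAG with probability at least $1-\alpha\binom{|\mathbf V|}2-o(1)$.*

*Proof.* With probability tending to one, the tests of all d-connected triples reject. Then no true edge is removed, and every recorded separator d-separates its pair. The test of each designated set $\mathbf Z$ rejects with probability at most $\alpha$. If none of them rejects, all false edges are removed. A correct skeleton with correct separators yields the true CPDAG (Spirtes et al., 2000). ∎

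Suppose that each variable affects only its own indicator. Then (2) reduces to $X\perp_{\mathcal D}Y\mid\mathbf Z$, and the retained density is a normal density times univariate factors. Both hypotheses then follow from faithfulness of the distribution of $\mathbf V$. Section 1.1 shows that PC with Fisher's $z$-test can be inconsistent in the same setting.

## 4 Conclusions

We have separated three properties of an independence under test-wise deletion: being identified, being testable, and being testable exactly by Fisher's $z$-statistic. They correspond to conditioning on the response indicators one by one, cluster by cluster, and all at once. Testability always comes with the parametric rate.

The results have three limitations. First, the test is a theoretical construction. Its tuning depends on $M$ and $c$, and its constants may be large. Second, we have excluded edges between response indicators. Third, the negative result concerns procedures that see only the retained values of the variables in the test, and it relies on rough response probabilities. When (2) fails, a reliable analysis must therefore use more of the data or assume more about the mechanism.

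## A Separation and Fisher's $z$-test

**Lemma 6**
*Suppose that (1), (2) or (3) holds, and partition $\mathbf I$ accordingly into singletons, clusters or one part. Let $\mathbf W$ consist of the ancestors in $\mathbf V$ of $X$, $Y$, $\mathbf Z$ and $\{R_V:V\in\mathbf I\}$. Then $\mathbf W\setminus\mathbf Z$ has a partition into $\mathbf W_X\ni X$ and $\mathbf W_Y\ni Y$ such that*

*(i) $\mathbf W_X\perp\!\!\!\perp\mathbf W_Y\mid\mathbf Z$ in every model;*

*(ii) for each part of $\mathbf I$, the parents of its indicators lie all in $\mathbf W_X\cup\mathbf Z$ or all in $\mathbf W_Y\cup\mathbf Z$.*

*Under (2), there is also a partition $\mathbf Z=\mathbf S\cup\mathbf T$ with*
$$\omega=\omega_X(\mathbf W_X,\mathbf S)\,\omega_Y(\mathbf W_Y,\mathbf T),\tag{4}$$
*where each factor is a product of response probabilities.*

*Proof.* Delete the conditioning set from the moral graph in (G1). Let $\mathbf W_X$ be the substantive nodes in the component of $X$, and let $\mathbf W_Y$ be the rest of $\mathbf W\setminus\mathbf Z$. Each node forms a clique with its parents. So every factor of the density of $\mathbf W$ involves only one side and $\mathbf Z$, which gives (i).

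The parents of an indicator are mutually adjacent. Under (2) and (3), the indicators of one part are also mutually adjacent, and they are not deleted. This gives (ii).

Under (2), let $\omega_Y$ collect the clusters with a parent in $\mathbf W_Y$, and let $\mathbf T$ be their parents in $\mathbf Z$. Different clusters have no parent in common, so (4) follows. ∎

*Proof of Proposition 4.* Condition on the $N\times d$ matrix of $\mathbf Z$-values. Let $L\subset\mathbb R^N$ be the orthogonal complement of its columns and the constant vector. Almost surely, $\dim L=N-d-1\ge2$. Let $\mathbf x,\mathbf y$ be the projections of the $X$- and $Y$-columns onto $L$, and let $\bar{\mathbf x},\bar{\mathbf y}$ be the corresponding unit vectors. Then $\hat\rho=\langle\bar{\mathbf x},\bar{\mathbf y}\rangle$.

Suppose that (3) holds. By Lemma 6 and symmetry, we may assume that $\omega$ depends only on $(\mathbf W_X,\mathbf Z)$. The retained law of $Y$ given $(X,\mathbf Z)$ is then the original normal linear regression on $\mathbf Z$. Given the $X$- and $\mathbf Z$-columns, $\bar{\mathbf y}$ is therefore uniform on the unit sphere of $L$. This yields the classical null distribution.

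Suppose next that (1) fails. Replace each $R_V$, $V\in\mathbf I$, by a node $\Lambda_V=\gamma_V^\top\mathbf V+\varepsilon_V'$ with the same parents and standard normal error. By (G3), some such model has a non-zero partial correlation of $X$ and $Y$ given $\mathbf Z$ and all $\Lambda_V$. Take $\pi_V=\exp\{-(\gamma_V^\top\mathbf v)^2/2\}$. The retained law is then the law given that all $\Lambda_V$ vanish. It is normal with non-zero partial correlation, so $P(\hat\rho>0)\neq1/2$.

Finally, suppose that (1) holds and (3) fails. An open walk violating (3) must visit an indicator, since otherwise it would violate (1). Let $G$ be the node before the first such visit and $H$ the node after the last. Neither is in $\mathbf Z$. Also, $G$ equals $X$ or is d-connected to it given $\mathbf Z$, and likewise for $H$ and $Y$. By (G3), choose a Gaussian model with
$$\operatorname{Cov}(X,G\mid\mathbf Z)\ne0,\qquad\operatorname{Cov}(Y,H\mid\mathbf Z)\ne0.$$
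By Lemma 6, $G\in\mathbf W_X$ and $H\in\mathbf W_Y$, and they are parents of different indicators.

Give these two indicators the response probabilities $(1+\lambda g(G))/2$ and $(1+\mu g(H))/2$, with $g$ bounded and $\lambda,\mu$ small. Set all others to $1$. Let $(\chi_j)$ be an orthonormal basis of the spherical harmonics of degree three on $L$. By the addition theorem,
$$\sum_j\chi_j(\bar{\mathbf x})\chi_j(\bar{\mathbf y})=k(\hat\rho)$$
for a polynomial $k$ depending only on $\dim L$. It has mean zero under the classical null distribution.

If $\hat\rho$ always had that distribution, then for $N$ complete Gaussian rows
$$\mathrm E\Big[k(\hat\rho)\prod_{i=1}^N(1+\lambda g(G_i))(1+\mu g(H_i))\Big]=0$$
for all small $\lambda,\mu$. Take the coefficient of $\lambda\mu$ and let $g$ run through truncations of $u\mapsto u^3$. Dominated convergence gives
$$\mathrm E\Big[k(\hat\rho)\sum_iG_i^3\sum_iH_i^3\Big]=0.\tag{5}$$

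Given the $\mathbf Z$-matrix, the $(X,G)$-columns are independent of the $(Y,H)$-columns, and $\mathbf x$ is spherical normal on $L$. The $G$-column equals $\beta\mathbf x$ plus a vector independent of $\mathbf x$, where $\beta\ne0$. So the conditional mean of $\sum_iG_i^3$ given $\mathbf x$ is $\beta^3\sum_ix_i^3$ plus a polynomial of degree at most two. On every sphere, the latter is orthogonal to all $\chi_j$. The same applies to $H$.

The left side of (5) is thus a non-zero constant times the expected squared norm of the harmonic part of the cubic form $\sum_ix_i^3$ on $L$. That part vanishes only if the form is $|\mathbf x|^2$ times a linear form.

Suppose that $L$ contains the plane on which $x_1+x_2+x_3=0$ and all other coordinates vanish. There the form equals $3x_1x_2x_3$, which vanishes on exactly three lines, so its harmonic part is non-zero. Some $\mathbf Z$-matrix gives such an $L$ of dimension $N-d-1$. By continuity, the harmonic part is non-zero on an open set of $\mathbf Z$-matrices. This contradicts (5). ∎

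## B Testability under cluster-wise separation

In this appendix, we assume (2) and prove Proposition 3(a).

### Reduction to a small cube

Let $dQ=e^\psi dP$ be as in Section 3.2, with $\psi=0$ under the null hypothesis. By Lemma 6, $Q$ has density $e^{\theta xy}a(x,s,t)\,b(y,s,t)$, where $s,t$ are the values of $\mathbf S,\mathbf T$ and
$$a(x,s,t)=\int\exp\{\psi_X(x,u,s,t)\}\,\omega_X(x,u,s)\,du.$$
Here $u$ ranges over the values of $\mathbf W_X\setminus\{X\}$. The polynomial $\psi_X$ is quadratic, its coefficients are bounded in terms of $M$ and $|\mathbf V|$, and its Hessian in $u$ is at most $-I/M$.

On the unit cube, $a$ is bounded above and below by positive constants. For the lower bound, restrict $u$ to the unit cube and use regularity. Since $\omega_X$ does not involve $t$, the function $a$ is also entire in $t$ and uniformly bounded on the complex unit polydisc. By Cauchy's estimates, its Taylor coefficients in $t$ are uniformly bounded. The same holds for $b$, with $s$ and $t$ interchanged.

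Keep only the rows in $[-h,h]^{d+2}$ and divide them by $h$. From here until the end of the construction, integrals and the $L^2$-norm $\|\cdot\|$ refer to the uniform distribution on $[-1,1]^{d+2}$. The rescaled rows have density
$$f_\tau\propto e^{\tau xy}ab,\qquad\tau=h^2\theta,$$
where we reuse the names $a,b$ and normalise so that $\int ab=1$. With multi-indices $\beta$, we have
$$a=\sum_\beta a_\beta(x,s)\,t^\beta,\qquad\kappa^{-1}\le a_0\le\kappa,\qquad\sum_{\beta\ne0}2^{|\beta|}\|a_\beta\|_\infty\le\eta.\tag{6}$$
The same bounds hold for $b=\sum_\beta b_\beta(y,t)s^\beta$, and $|\tau|\le\eta$. The constant $\kappa\ge1$ does not depend on $h$, whereas $\eta\to0$ as $h\to0$.

Below, $C$ and $O(\cdot)$ depend only on $\kappa$ and $d$. We take $\eta\le1/(2\kappa)$ and sufficiently small in terms of these two numbers. This fixes $h$. The small cube then has probability at least some $c_1>0$, uniformly in $Q$. We write $\mathrm E_\tau$ for expectation under $f_\tau$.

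### Two lemmas

For $g=\sum_\beta g_\beta(x,s)t^\beta$, put $\|g\|_{\mathcal A}=\sum_\beta2^{|\beta|}\|g_\beta\|$. Define $\|\cdot\|_{\mathcal B}$ in the same way for series $\sum_\beta g_\beta(y,t)s^\beta$. The triangle inequality gives three facts and their mirror images.

- (N1) $\|g\|\le\|g\|_{\mathcal A}$. Dropping the terms with $|\beta|>K$ changes $g$ by at most $2^{-K}\|g\|_{\mathcal A}$ in $L^2$.
- (N2) $\|gg'\|\le\|g\|_{\mathcal A}\|g'\|_{\mathcal B}$, because the coefficients of $g$ and $g'$ depend on disjoint variables.
- (N3) With respect to $\|\cdot\|_{\mathcal A}$, multiplication by $a$ has norm at most $\kappa+\eta$, and multiplication by $a-a_0$ has norm at most $\eta$.

Put $A=\int a\,dx$ and $B=\int b\,dy$. They inherit (6) and (N3).

Let $\Pi_k^s$ be the orthogonal projection onto the functions that are polynomials of degree at most $k$ in $s$, with coefficients depending arbitrarily on $t$. Define $\Pi_k^t$ likewise. These projections commute, and we set $\Pi_k=\Pi_k^s\Pi_k^t$. For an integer $K\ge1$ and a function $p(s,t)$, let
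$$m_X(p)=\sup\big\{\mathrm E_0[(X-p)\,g]:\ g=g(s,t),\ \Pi_{2K}g=g,\ \|g\|\le1\big\},$$
and define $m_Y(q)$ analogously.

**Lemma 7**
*If $\|p\|_{\mathcal A}\le8\kappa^3$ and $\|q\|_{\mathcal B}\le8\kappa^3$, then*
$$\big|\mathrm E_0[(X-p)(Y-q)]\big|\le C\big\{m_X(p)\,m_Y(q)+2^{-K}\big\}.$$

*Proof.* Put $e_X=\int(x-p)a\,dx$ and $e_Y=\int(y-q)b\,dy$. By (N3), $\|e_X\|_{\mathcal A}\le C$ and $\|e_Y\|_{\mathcal B}\le C$. The expectation equals $\langle e_X,e_Y\rangle$, and by (N1),
$$\langle e_X,e_Y\rangle=\langle\Pi_K^te_X,\Pi_K^se_Y\rangle+O(2^{-K})=\langle\Pi_Ke_X,\Pi_Ke_Y\rangle+O(2^{-K}).$$
Also $m_X(p)=\|\Pi_{2K}(Be_X)\|\le C$. By symmetry, it suffices to show that
$$\|\Pi_Ke_X\|\le C\{m_X(p)+2^{-K}\}.\tag{7}$$

On the polynomials in $t$ of degree at most $K$, consider the operator $\Gamma(s)g=\Pi_K^t\{B(s,\cdot)g\}$. By (6), $\Gamma(s)=\sum_\beta s^\beta\Gamma_\beta$, where $\|\Gamma_0^{-1}\|\le\kappa$ and $\sum_{\beta\ne0}2^{|\beta|}\|\Gamma_\beta\|\le\eta$. A Neumann series gives
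$$\Gamma(s)^{-1}=\sum_\beta s^\beta J_\beta,\qquad\sum_\beta2^{|\beta|}\|J_\beta\|\le2\kappa.$$

Let $r=\Pi_K^t(B\,\Pi_K^te_X)$. Then $\|r\|\le C$ and $\Pi_K^te_X=\sum_\beta s^\beta J_\beta r$. Each $J_\beta$ acts on $t$ only, so it commutes with the projections in $s$. For $|\beta|\le K$, we have $\Pi_K^s(s^\beta r)=\Pi_K^s(s^\beta\,\Pi_{2K}^sr)$. The terms with $|\beta|>K$ have total norm at most $C2^{-K}$. Hence
$$\|\Pi_Ke_X\|\le2\kappa\|\Pi_{2K}^sr\|+C2^{-K}.$$
By (N1), $\|\Pi_{2K}^sr\|\le\|\Pi_{2K}(Be_X)\|+C2^{-K}$. This proves (7). ∎

Let $\mathcal F_X$ be the set of polynomials $p=\sum_\beta p_\beta(s)t^\beta$, of degree at most $3K$ in $s$ and $K$ in $t$, such that
$$\|p_0\|\le4\kappa^3,\qquad\|p-p_0\|_{\mathcal A}\le4\kappa^3\eta.$$
Define $\mathcal F_Y$ symmetrically, and put $\nu=1/(12\kappa^2)$.

**Lemma 8**
*(i) For all $p\in\mathcal F_X$ and $q\in\mathcal F_Y$,*
$$\mathrm E_0[XY(X-p)(Y-q)]=\mathrm E_0[X(X-p)]\,\mathrm E_0[Y(Y-q)]+O(\eta).$$
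*(ii) Some $\tilde p\in\mathcal F_X$ satisfies $m_X(\tilde p)\le C2^{-K}$ and $\mathrm E_0[X(X-\tilde p)]\ge4\nu-C\eta$. The analogous statement holds for $Y$.*

*Proof.* Replacing $a,b,p,q$ by $a_0,b_0,p_0,q_0$ changes each integral in (i) by $O(\eta)$. After this replacement, the integrals factorise over $(x,s)$ and $(y,t)$. Since $\int a_0\int b_0=1+O(\eta)$, (i) follows.

For (ii), consider the series of finite $\mathcal A$-norm whose coefficients are polynomials in $s$ of degree at most $3K$. On this Banach space, $p\mapsto\Pi_{3K}^s(A_0p)$ acts coefficient by coefficient and has an inverse of norm at most $\kappa$. By (N3), $p\mapsto\Pi_{3K}^s(Ap)$ has an inverse of norm at most $2\kappa$. So there is a $p^*$ in this space with
$$\Pi_{3K}^se^*=0,\qquad\text{where }e^*=\int(x-p^*)a\,dx.\tag{8}$$

The constant term in $t$ of (8) says that $p_0^*$ is the least squares fit of $x$ with weight $a_0$. Therefore $\|p_0^*\|\le\kappa^2$, and
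$$\int x(x-p_0^*)a_0=\int(x-p_0^*)^2a_0\ge\frac1{3\kappa}.\tag{9}$$
Subtracting the constant term from (8) gives $\|p^*-p_0^*\|_{\mathcal A}\le2\kappa(1+\kappa^2)\eta\le4\kappa^3\eta$.

Let $\tilde p$ be $p^*$ truncated at degree $K$ in $t$, so that $\tilde p\in\mathcal F_X$. The replacement used for (i), together with (9) and $\int b_0\ge1/\kappa$, gives $\mathrm E_0[X(X-\tilde p)]\ge4\nu-C\eta$.

Finally, $B$ is uniformly within $2^{-K}$ of its truncation $B'$ at degree $K$ in $s$. If $\Pi_{2K}g=g$, then $B'g$ has degree at most $3K$ in $s$, so it is orthogonal to $e^*$ by (8). Thus $m_X(p^*)\le C2^{-K}$. By (N1), the same bound holds for $\tilde p$. ∎

### The test

Put $n=\lfloor c_1N/4\rfloor$ and $K=\lceil\log_2n\rceil$. If fewer than $2n$ rows fall into the small cube, do not reject. The probability of this event tends to zero uniformly. Otherwise, use the first $2n$ such rows as follows.

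1. Let $\hat{\mathrm E}$ denote the average over the first $n$ rows, and define $\hat m_X$ with $\hat{\mathrm E}$ in place of $\mathrm E_0$.
2. Let $\hat p$ minimise $\hat m_X(p)$ over $p\in\mathcal F_X$, subject to $\hat{\mathrm E}[X(X-p)]\ge2\nu$. Take the minimiser of least norm, or $\hat p=0$ if the constraint cannot be met. Choose $\hat q$ in the same way.
3. Let $\Delta$ be the average of $(X-\hat p)(Y-\hat q)$ over the other $n$ rows. Reject if $|\Delta|>C_1n^{-1/2}$, for a constant $C_1$ chosen below.

*Proof of Proposition 3(a).* **Level and power.** Expansion in Legendre polynomials shows that $\|g\|_\infty\le(2K+1)^d\|g\|$ whenever $\Pi_{2K}g=g$. So all functions averaged in Step 2 have $L^2$-norm at most $C(2K+1)^d$. They lie in a space of polynomials of dimension at most $(5K+1)^{d+2}$.

Since $f_\tau\le C$, summing variances over an orthonormal basis shows that $\hat{\mathrm E}-\mathrm E_\tau$, as a functional on this space, has expected squared norm at most $C(5K+1)^{d+2}/n$. Hence, with probability tending to one uniformly, all averages in Step 2 are within $n^{-1/3}$ of their expectations under $f_\tau$. These differ by at most $C|\tau|$ from the expectations under $f_0$, by $|f_\tau-f_0|\le C|\tau|$ and the Cauchy–Schwarz inequality.

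Work on this event, with $\eta$ small and $n$ large. The polynomial $\tilde p$ of Lemma 8(ii) is then feasible. Consequently,
$$m_X(\hat p)\le C(n^{-1/3}+|\tau|),\qquad\mathrm E_0[X(X-\hat p)]\ge\nu,$$
and likewise for $\hat q$.

Condition on the first $n$ rows and write $g=(X-\hat p)(Y-\hat q)$. Lemma 7, Lemma 8(i) and (N2) give, respectively,
$$|\mathrm E_0g|\le C(n^{-2/3}+\tau^2),\qquad\mathrm E_0[XYg]\ge\nu^2/2,\qquad\mathrm E_\tau g^2\le C.$$
Expanding $e^{\tau xy}$, we obtain
$$\mathrm E_\tau g=\tau\,\mathrm E_0[XYg]+O(n^{-2/3}+\tau^2).$$

Thus $\Delta$ has variance at most $C/n$. Its mean is $O(n^{-2/3})$ under the null hypothesis. Since $|\tau|\le\eta$ is small, its mean is in general at least $\nu^2|\tau|/4-Cn^{-2/3}$ in absolute value.

By Chebyshev's inequality, there are $C_1$, $C_2$ and $N_0$ such that, for $N\ge N_0$, the test has level $\alpha/2$ and power at least $1-\alpha$ on $\mathcal H_1(C_2N^{-1/2})$. For $N<N_0$, never reject, and enlarge $C_2$ so that this alternative is empty.

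**Consistency.** We use a closedness argument in the spirit of Dembo and Peres (1994). Suppose that laws in $\mathcal H_0$ converge weakly to $Q$. Along a subsequence, the Gaussian parameters converge. The densities of $\mathbf W$ then converge in $L^1$ to a normal density $\phi$ under which $\mathbf W_X\perp\!\!\!\perp\mathbf W_Y\mid\mathbf Z$.

Along a further subsequence, both factors in (4) converge weak-\* in $L^\infty$, to limits $\omega_X$ and $\omega_Y$. They depend on disjoint variables, so their product converges weak-\* as well. This is immediate for product test functions, whose span is dense in $L^1$. Regularity bounds the retention probabilities away from zero. So $Q$ is a margin of the density proportional to $\phi\,\omega_X\omega_Y$, and it satisfies $X\perp\!\!\!\perp Y\mid\mathbf Z$.

Every dependent law therefore has positive Kolmogorov distance from $\mathcal H_0$. By Kiefer (1961), there is a $C_3$ such that, for any law on $\mathbb R^{d+2}$, the empirical distribution function is uniformly within $C_3N^{-1/2}$ of the true one with probability at least $1-\alpha/2$. Reject also when its Kolmogorov distance from $\mathcal H_0$ exceeds $C_3N^{-1/2}$. The combined test is valid and consistent.

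**Lower bound.** The standard normal law belongs to $\mathcal H_0$. For $\theta^2\le1/2$, tilt it by $\psi=\theta xy+\frac12\log(1-\theta^2)$. The Kullback–Leibler divergence from the standard normal law to the tilted law is at most $\theta^2$. By Pinsker's inequality, a valid test has power at most $\alpha+|\theta|\sqrt{N/2}$. Hence $\delta_N\ge C^{-1}N^{-1/2}$, with $C$ depending only on $\alpha$. ∎

## C Non-testability without cluster-wise separation

The fine digits of a common parent can act as an unobserved common cause of its indicators. Conditioning on the parent blocks this connection in the population, but no finite sample can resolve the digits.

*Proof of Proposition 3(b).* **An auxiliary Gaussian model.** For each $V\in\mathbf V$, add a parentless node $U_V$, its *twin*. Replace each $R_V$, $V\in\mathbf I$, by a node $\Lambda_V$ whose parents are those of $R_V$ together with their twins.

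As (2) fails, there is an open walk from $X$ to $Y$. Each passage of this walk through a cluster enters from a parent $G$ of one indicator and leaves to a parent $H$ of an indicator in the same cluster. By Definition 1, we can replace the passage by
$$G\to\Lambda_{V_1}\leftarrow U_{G_1}\to\Lambda_{V_2}\leftarrow\cdots\to\Lambda_{V_j}\leftarrow H,$$
where $G_i$ is a common parent of $R_{V_i}$ and $R_{V_{i+1}}$. So $X$ and $Y$ are d-connected given $\mathbf Z$ and all $\Lambda_V$.

By (G3), some centred linear Gaussian model on the new graph, with unit error variances and arbitrarily small edge weights, makes the corresponding partial correlation non-zero. For $\ell\ge1$, divide the weights of the twins by $\ell$, so that
$$\Lambda_V=\gamma_V^\top\mathbf V+\zeta_V^\top\mathbf U/\ell+\varepsilon_V'.$$

Let $Q_\ell^*$ be the law of $(X,Y,\mathbf Z)$ given that all $\Lambda_V$ vanish. It is normal. Let $-\theta_\ell$ be the $(X,Y)$ entry of its precision matrix. This is a rational function of $1/\ell$ that is non-zero at $\ell=1$. Hence, for some integer $m$ and all large $\ell$,
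$$|\theta_\ell|\ge C^{-1}\ell^{-2m}.\tag{10}$$
If the weights are small enough, $Q_\ell^*$ is close to the standard normal law uniformly in $\ell$, and so belongs to $\mathcal H_1(|\theta_\ell|)$.

**Clipping the twins.** Let $[\mathbf u]_\ell$ denote $\mathbf u$ with each coordinate clipped to $[-\ell,\ell]$. Put
$$\pi_V(\mathbf v,\mathbf u)=\exp\big\{-(\gamma_V^\top\mathbf v+\zeta_V^\top[\mathbf u]_\ell/\ell)^2/2\big\},\qquad\bar\omega(\mathbf v)=\mathrm E\prod_{V\in\mathbf I}\pi_V(\mathbf v,\mathbf U).$$
For small weights, $\pi_V\ge c$ for all $\mathbf v$ in the unit cube, all $\mathbf u$ and all $\ell$. The law $P_{\mathbf V}$ of $\mathbf V$ then also satisfies the eigenvalue bounds.

Let $Q_\ell$ be the $(X,Y,\mathbf Z)$-margin of the law proportional to $\bar\omega\,dP_{\mathbf V}$. It has a continuous density $f$. Without clipping, this construction gives $Q_\ell^*$. Clipping changes $\bar\omega$ by at most $2|\mathbf V|e^{-\ell^2/2}$, and the normalising constants are bounded below. So the densities of $Q_\ell$ and $Q_\ell^*$ differ by $O(e^{-\ell^2/2})$, both pointwise and in $L^1$. In particular,
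$$\frac{f(1,1,\mathbf 0)\,f(0,0,\mathbf 0)}{f(1,0,\mathbf 0)\,f(0,1,\mathbf 0)}=e^{\theta_\ell}+O(e^{-\ell^2/2}).$$
By (10), this ratio differs from $1$ for large $\ell$. Then $X\not\perp\!\!\!\perp Y\mid\mathbf Z$ under $Q_\ell$.

**Hiding the twins.** Fix a positive integer $j$. Draw independent standard normal labels $\xi_{V,i}$ for $V\in\mathbf V$ and $i\in\mathbb Z$. Let $\mathbf u^\xi(\mathbf v)$ have coordinates $\xi_{V,\lfloor jv_V\rfloor}$. For each realisation of the labels, $\pi_V(\mathbf v,\mathbf u^\xi(\mathbf v))$ depends only on the parents of $R_V$. These response probabilities therefore define a regular model on $\mathcal D$, if those outside $\mathbf I$ are set to $1$. Call its retention probability $\omega^\xi$.

Let $\varphi$ be the rejection probability of a valid test, viewed as a function of $N$ full rows. For every $\xi$,
$$\int(\varphi-\alpha)\prod_{i=1}^N\omega^\xi(\mathbf v_i)\,dP_{\mathbf V}^N\le0.$$
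Average this inequality over $\xi$. If no two rows share a grid cell in any coordinate, their labels are independent, and the product has mean $\prod_i\bar\omega(\mathbf v_i)$. The remaining configurations have probability tending to zero as $j\to\infty$, and the integrand is bounded. Hence
$$\int(\varphi-\alpha)\prod_{i=1}^N\bar\omega(\mathbf v_i)\,dP_{\mathbf V}^N\le0.$$
Thus the power against $Q_\ell$ is at most $\alpha$, for every $N$ and $\ell$. Any sufficiently large fixed $\ell$ proves the first claim.

For the second claim, take $\ell=2\sqrt{\log N}$. The $N$-fold products of $Q_\ell$ and $Q_\ell^*$ are then at total variation distance $O(1/N)$. The power against the normal law $Q_\ell^*$ is therefore at most $\alpha+O(1/N)$, which is below $1-\alpha$ for large $N$. So $\delta_N\ge|\theta_\ell|$, and (10) completes the proof. ∎
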